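# Sufficient Dimension Reduction via Random Partitions: When Does Integration Recover the Oracle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated random-partition sufficient dimension reduction (iRP-SDR) splits $p$ covariates into random blocks of size $r$, keeps the $u$ covariates whose blocks have the largest distance correlation with the response, applies sliced inverse regression (SIR) to them, and averages over partitions. When $u$ is generous, every fit contains noise covariates chosen for their spurious association with the response. We ask when averaging cancels their effect, so that the estimator agrees to first order with SIR on the true active set.

We locate the boundary in a model with a fixed number of marginally detectable active covariates. The noise covariates have a common atomless sub-Gaussian law, are independent of the signal, and form independent clusters of bounded size. We take $p$ polynomial in the sample size $n$, $u\le n^{1-\delta}$ and $r=n^{o(1)}$, with Gaussian noise when $r$ grows. For $u=p^{\alpha+o(1)}$, the oracle property holds below an explicit exponent $\alpha^*\le1/2$. It fails above $\alpha^*$, where we obtain the exact polynomial order of the error. The exponent is zero for $r=1$, positive for every fixed $r\ge2$, and zero again for $1\ll r\ll\log p$. It equals $1/2$ once $r\ge\log p/(1-\log2)$, and this constant is sharp for a binary response.

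## 1 Introduction

Sufficient dimension reduction (SDR) replaces a long covariate vector by a few linear combinations that carry all of its information about a response. Let $Y\in\mathbb R$, and let $X\in\mathbb R^p$ have mean zero and covariance $\Sigma$. The central subspace is the smallest subspace whose basis $B\in\mathbb R^{p\times d}$ satisfies
$$Y\perp\!\!\!\perp X\mid B^\top X .$$
SIR (Li, 1991) estimates it by the leading eigenvectors of a sample version of $\Sigma^{-1}M$, where $M$ is the covariance matrix of the slice means of $X$. When $p>n$, the covariates have to be reduced before the inverse can be taken.

The iRP-SDR method of Hung and Huang (2019) ranks the blocks of a random partition by distance correlation (DC; Székely, Rizzo and Bakirov, 2007). It applies SIR to the *envelope* formed by the leading blocks, and it averages the resulting *sketches* over partitions. Hung and Huang proved consistency for a cutoff that eventually discards every block without an active covariate. In practice, however, they retain a prescribed and generous number $u$ of covariates, and they report that the result is insensitive to $u$. Consistency does not explain this finding, nor does it distinguish the average from a single sketch.

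Later theory for related ensembles addresses other questions. Tian and Feng (2023) proved sure screening and rank consistency for random subspace ensembles. Zhang, Wu and Chen (2023) select $u$ covariates by random projections and refit SIR. Their error bound, of order $(u\log p/n)^{1/2}$, is minimax optimal when $u$ is comparable to the sparsity, but it grows with $u$. Oracle properties in SDR are known for methods that delete the noise covariates, such as the penalized estimator of Chen, Zou and Cook (2010).

Another line of work views random feature selection as regularization. Under an orthogonal design, averaging multiplies each least squares coefficient by its selection probability (Mentch and Zhou, 2020). Chen, Klusowski, Tan and Yu (2025) determined these probabilities for randomized forward selection. Beinrucker, Dogan and Blanchard (2016) used random partitions in stability selection and analyzed a simplified score model. In those analyses, the randomness decides which covariates compete. In iRP-SDR all covariates compete, and the randomness enters through the partners with which each is scored.

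The aim of this work is to determine how much over-selection these random partners can undo. We first show that the distance from the oracle estimator is governed by the number of noise covariates shared by two independent sketches. This extends the selection-probability viewpoint to SIR with a random design and $p\ge n$. We then compute that number from the joint tail of the sample DC for two blocks with one covariate in common. All proofs are in the Appendix.

## 2 The Oracle Property of iRP-SDR

### 2.1 The estimator and the overlap of its sketches

Let $\mathcal A$ index the nonzero rows of $B$, and put $s=|\mathcal A|$. We observe $n$ independent copies of $(Y,X)$. Assume that $r$ divides $p$, and let $\mathcal P$ be a partition of $\{1,\ldots,p\}$ into blocks $\Omega$ of size $r$. The blocks are ranked by
$$\widehat\omega(Y,X_\Omega)=\frac{\widehat{\rm dcov}^2(Y,X_\Omega)}{\widehat{\rm dcov}(Y,Y)\,\widehat{\rm dcov}(X_\Omega,X_\Omega)},$$
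computed from the empirical distribution, with ties broken by the smallest index. Let $S=S(\mathcal P)$ be the union of the $m$ leading blocks, so that $|S|=u=mr$.

Let $(\widehat\lambda_l,\widehat\beta_l)$ be the eigenpairs of SIR on $(Y,X_S)$, with the $\widehat\beta_l$ padded by zeros and orthonormal with respect to $\widehat\Sigma$. For a distribution $\nu$ on partitions, the integrated kernel matrix is
$$\widehat K=E_\nu\Big[\sum_{l=1}^u\widehat\lambda_l\widehat\beta_l\widehat\beta_l^\top\Big]\widehat\Sigma .$$
For uniform $\nu$, this is the matrix $\widehat K_{u,r}$ of Hung and Huang. Let $\widehat B$ span its $d$ leading eigenvectors, and let $\widehat B_0$ be the oracle estimator, obtained from SIR on $(Y,X_{\mathcal A})$. Writing $P_B$ for the orthogonal projection onto ${\rm span}(B)$, set
$$D_n=n\|P_{\widehat B}-P_{\widehat B_0}\|_F^2 .$$
We say that the *oracle property* holds if $D_n\to0$ in probability. In that case $\sqrt n(P_{\widehat B}-P_B)$ differs from its oracle counterpart by $o_P(1)$.

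We use the following conditions.

- **(C1)** The law of $(Y,X_{\mathcal A})$ is sub-Gaussian and does not depend on $n$, and $E(X\mid B^\top X)$ is linear. SIR uses finitely many fixed slices of positive probability, and $M$ has rank $d\ge1$. For each $j\in\mathcal A$, $E(X_j\mid Y)$ is nonconstant. The vector $B^\top X$ is not a function of $Y$.
- **(C2)** The inactive covariates are independent of $(Y,X_{\mathcal A})$. They have a common, fixed, atomless sub-Gaussian law $F$ with mean 0 and variance 1. They fall into mutually independent clusters of bounded size. The eigenvalues of $\Sigma$ are bounded away from zero.
- **(C3)** For fixed $\kappa\ge1$ and $\delta\in(0,1)$, we have $n\le p\le n^\kappa$, $m>s$ and $u\le n^{1-\delta}$. Either $r$ is fixed, or $r\to\infty$ with $r=n^{o(1)}$ and $F=N(0,1)$.

The clusters need not be known. Under these conditions, with probability tending to one, every sketch contains $\mathcal A$ together with $u-s$ noise covariates. Define the inclusion probabilities and the *overlap* by
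$$\pi_j=\nu\{\mathcal P:j\in S(\mathcal P)\},\qquad V_n=\sum_{j\notin\mathcal A}\pi_j^2 .$$
Given the data, $V_n$ is the expected number of noise covariates common to two independent sketches.

**Theorem 2.1 (overlap governs the error).** *Assume (C1)–(C3), and let $\nu$ be chosen independently of the data. Then*
$$D_n=O_P(V_n\log p)+o_P(1)\qquad\text{and}\qquad V_n=O_P(D_n).$$

For a single partition, $V_n=u-s\ge1$ with probability tending to one. Hence a single sketch never has the oracle property under (C1)–(C3). The same is true of marginal DC screening (Li, Zhong and Zhu, 2012) followed by SIR, which is the case $r=1$.

### 2.2 The phase transition

For a random vector $\xi$ with independent copy $\xi'$, its *distance kernel* is the positive semidefinite function
$$k(x,x')=-\|x-x'\|+E\|x-\xi\|+E\|x'-\xi\|-E\|\xi-\xi'\| .$$
Let $k_r$ be the distance kernel of $F^r$, and let $\lambda_r$ be its largest eigenvalue on $L^2(F^r)$. For two blocks $\Omega,\Omega'$ with one common index, let $\lambda_r^+$ be the largest eigenvalue of
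$$k_r(x_\Omega,x'_\Omega)+k_r(x_{\Omega'},x'_{\Omega'})$$
on $L^2(F^{2r-1})$.

Let $1=w_1\ge w_2\ge\cdots$ be the eigenvalues of the distance kernel of $Y$, divided by the largest one. They are summable. Put
$$\Lambda(\theta)=-\frac12\sum_l\log(1-\theta w_l),\qquad\theta<1 .$$
When $r\to\infty$, suppose that $r/\log p\to c\in[0,\infty]$. For $0<c<\infty$ and $x>0$, let $\theta_x\in(0,1)$ be the unique solution of $c\{\theta\Lambda'(\theta)-\Lambda(\theta)\}=x$. Define
$$\psi(x)=\begin{cases}2x\lambda_r/\lambda_r^+,& r\text{ fixed},\\ x,& r\to\infty,\ c=0,\\ 2c\max_{0\le\theta\le1/2}\{\theta\Lambda'(\theta_x)-\Lambda(\theta)\},&0<c<\infty,\\ 2x,&c=\infty .\end{cases}$$
In each case $\psi$ is continuous and strictly increasing, with $x\le\psi(x)\le2x$. The equation $\psi(1-\alpha)=1$ therefore has a unique root $\alpha^*\in[0,1/2]$.

**Theorem 2.2 (phase transition).** *Assume (C1)–(C3), with $r$ in one of the four regimes above. Let $\nu$ be uniform and $u=p^{\alpha+o(1)}$.*

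*(a) If $\alpha<\alpha^*$, the oracle property holds.*

*(b) If $\alpha>\alpha^*$, then $\gamma=1-\psi(1-\alpha)$ is positive and*
$$\|P_{\widehat B}-P_B\|_F^2=p^{\gamma+o_P(1)}/n .$$

### 2.3 Block size and number of partitions

**Theorem 2.3 (location of the boundary).** *In the setting of Theorem 2.2:*

*(a) For fixed $r$, $\alpha^*=1-\lambda_r^+/(2\lambda_r)$. This is zero for $r=1$ and strictly positive for every $r\ge2$.*

*(b) For $r\to\infty$, define*
$$c_Y=\Big[\sum_l\Big\{\frac{w_l}{2-w_l}+\log\Big(1-\frac{w_l}2\Big)\Big\}\Big]^{-1}\le\frac1{1-\log2}<3.26 .$$
*Then $\alpha^*=0$ for $c=0$, $0<\alpha^*<1/2$ for $0<c<c_Y$, and $\alpha^*=1/2$ for $c\ge c_Y$.*

*(c) For binary $Y$, $c_Y=1/(1-\log2)$ and*
$$\alpha^*=\frac c2\Big\{1+\log\frac{1+c\log2}{2c}\Big\},\qquad0<c\le c_Y .$$

Table 1 evaluates the last formula.

**Table 1.** The critical exponent for a binary response.

| $r/\log p$ | 0.1 | 0.25 | 0.5 | 1 | 2 | $\ge3.26$ |
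|---|---|---|---|---|---|---|
| $\alpha^*$ | 0.134 | 0.232 | 0.324 | 0.417 | 0.483 | 0.5 |

Enumerating all partitions is unnecessary. The required number is determined up to a logarithmic factor.

**Corollary 2.4 (number of partitions).** *In the setting of Theorem 2.2, replace $\nu$ by the empirical distribution of $N$ independent uniform partitions. If $\alpha<\alpha^*$ and $N/(u\log p)\to\infty$, the oracle property holds. Conversely, the oracle property requires $N/u\to\infty$.*

## 3 Characteristics of Integration

Under (C1)–(C3), these results have three consequences.

- **(A1) The envelope size can be free of first-order cost.** With $r\ge3.26\log p$, every admissible $u\le p^{1/2-\varepsilon}$ gives the same estimator to first order. If $p\ge n^2$, this covers the whole range $sr<u\le n^{1-\delta}$. Each sketch has squared error at least of order $u/n$, while the average has squared error $O_P(1/n)$.
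- **(A2) The gain does not require joint effects.** Grouping was introduced to capture joint effects among covariates. Here marginal screening already finds every active covariate, and grouping still improves the rate. It prevents the same noise covariates from being selected repeatedly.
- **(A3) The gain is not monotone in $r$.** Pairs tolerate a polynomially large envelope, but blocks with $1\ll r\ll\log p$ do not. For fixed $r\ge2$, no leading eigenfunction of $k_r$ depends on one coordinate alone, so a noise covariate needs help from its partners. For large $r$ the score is nearly additive, and one extreme covariate can carry its block. That effect is diluted only when $r$ reaches the order of $\log p$.

## 4 Discussion

Under our conditions, a correctly scaled threshold on the marginal DC would also reproduce the oracle. Integration achieves this without removing the surplus covariates from any fit, and Theorem 2.2 says how large the surplus may be.

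We make no claim at $\alpha=\alpha^*$, apart from the failure at $r=1$. The results are asymptotic, and the exponent for fixed $r$ may be small. They do not cover weak signals, equicorrelated covariates, or $u$ proportional to $n$. Nor do they cover the further pooling over block sizes that Hung and Huang recommend. It would be of interest to learn whether that pooling improves when it is restricted to blocks of logarithmic size.

## Appendix: Proofs

Put $L=\log p$, and let $W_j\in\mathbb R^n$ be the data column of an inactive covariate. An event holds *w.o.p.* (with overwhelming probability) if its complement has probability $O(p^{-K})$ for every $K$. The symbol $\epsilon_n$ denotes a bound of order $n^{-\delta/2+o(1)}$. Both $\epsilon_n$ and the constant $C$ may change between occurrences.

### A.1 Screening

**Lemma A.1.** *W.o.p., simultaneously for all blocks of size $r$:*

*(i) blocks meeting $\mathcal A$ outrank all other blocks;*

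*(ii) for blocks avoiding $\mathcal A$, the ratio of the sample to the population value of ${\rm dcov}(X_\Omega,X_\Omega)$ is $1+O(n^{-1/4})$.*

*Proof.* Suppose $Ef=0$, $Ef^2\le1$ and $\|E(fX_\Omega)\|\ge c_1>0$. We claim that
$$-E\{ff'\|X_\Omega-X'_\Omega\|\}\ge c_2/r, \tag{1}$$
where primes denote an independent copy and $c_2>0$ does not depend on $\Omega$ or $n$.

Let $\zeta\sim N(0,I_r)$ be independent of everything else, and put $e_\zeta(t)=E\{f1(\zeta^\top X_\Omega>t)\mid\zeta\}$. The identities $\|x\|=\sqrt{\pi/2}\,E|\zeta^\top x|$ and $|a-b|=\int\{1(a>t)-1(b>t)\}^2dt$ show that the left side of (1) equals $\sqrt{2\pi}\,E\int e_\zeta^2$. Moreover $\int e_\zeta=\zeta^\top E(fX_\Omega)$, and a fourth-moment bound gives $|e_\zeta(t)|\le C\|\zeta\|^2/t^2$. Thus, with probability bounded away from zero, $|\int_{|t|\le Cr}e_\zeta|\ge c_1/2$. The Cauchy–Schwarz inequality gives (1).

For a block avoiding $\mathcal A$, take $f=X_j$ with $j\in\Omega$. Since ${\rm dcov}(X_\Omega,X_\Omega)$ is the $L^2$ norm of the distance kernel, it is at least $c_2/r$. For every block it is at most $C\sqrt r$.

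The distance kernel of $Y$ is $2\int f_t(y)f_t(y')dt$, where $f_t(y)=1(y>t)-P(Y>t)$. For $j\in\mathcal A$, (C1) implies that $|E\{X_jf_t(Y)\}|$ is bounded away from zero on a set of $t$ of positive measure. Hence (1) gives ${\rm dcov}^2(Y,X_\Omega)\ge1/(Cr)$ for blocks meeting $\mathcal A$. This quantity is zero for all other blocks.

Finally, truncate all variables at $\pm L$. W.o.p. this leaves the sample unchanged, and it changes the population quantities by $o(1/n)$. Each squared sample distance covariance then has bias and bounded differences at most $n^{-1+o(1)}$. By McDiarmid's inequality, it is within $n^{-1/3}$ of its population value except with probability $\exp(-n^{1/3-o(1)})$. A union bound over the at most $p^r=\exp(n^{o(1)})$ blocks proves both assertions. ∎

We may therefore redefine $S$ to consist of the blocks meeting $\mathcal A$, completed by the best remaining blocks. Then $S$ and all $\pi_j$ depend only on the responses and on $W=(W_j)$, and $\sum_{j\notin\mathcal A}\pi_j=u-s$.

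### A.2 Proof of Theorem 2.1

**Step 1: a regression form.** Let $\mathbf X$ be the centered data matrix divided by $\sqrt n$. Let the columns of $J$ be the slice indicators, scaled to unit length. Put
$$b_S=(\mathbf X_S^\top\mathbf X_S)^{-1}\mathbf X_S^\top J,$$
padded by zero rows. Let $\Pi_S$ project onto the span of $\mathbf X_S$, and let $Q_S$ project onto the orthogonal complement of that span and $\mathbf 1$. The sample version of $M$ is $\mathbf X^\top JJ^\top\mathbf X$. Thus $\sum_l\widehat\lambda_l\widehat\beta_l\widehat\beta_l^\top=b_Sb_S^\top$, and
$$\widehat K=E_\nu(b_SJ^\top\Pi_S)\,\mathbf X. \tag{2}$$

By sub-Gaussian covariance concentration and a union bound, w.o.p. the eigenvalues of all $\mathbf X_S^\top\mathbf X_S$ with $|S|\le u$ lie in $[1/C,C]$. Put $z_j=W_j^\top Q_{\mathcal A}J$. By independence, $\max_j\|z_j\|$ is $O_P(\sqrt L)$, and it is at most $L$ w.o.p.

For $S\supseteq\mathcal A$, the matrix $Q_{\mathcal A}-Q_S$ projects onto the span of the vectors $Q_{\mathcal A}W_j$, $j\in S\setminus\mathcal A$. Their Gram matrix has eigenvalues at least $n/C$. Hence $\|(Q_{\mathcal A}-Q_S)J\|_F^2\le CuL^2/n$. Uniformly over such $S$ with $|S|\le u$, w.o.p.,
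$$\|(\Pi_S-\Pi_{\mathcal A})J\|_F+\|b_S-b_{\mathcal A}\|_F\le\epsilon_n. \tag{3}$$

**Step 2: eigenvectors.** Since $s$ is fixed, $b_{\mathcal A}=b^*+O_P(n^{-1/2})$ for a constant matrix $b^*$. Its column space is ${\rm span}(B)$ by (C1). So $\Pi_{\mathcal A}J$ has $d$ singular values bounded away from zero, and the others are $O_P(n^{-1/2})$. Let $U_0$ hold its $d$ leading left singular vectors.

Reversing the factors in (2) gives $E_\nu(\Pi_SJJ^\top\Pi_S)$, which has the same nonzero eigenvalues as $\widehat K$. By (3) and the Davis–Kahan theorem, its leading eigenspace has an orthonormal basis $U=U_0+O_P(\epsilon_n)$. We can thus take
$$\widehat B=E_\nu(b_S\Gamma_S),\qquad\widehat B_0=b_{\mathcal A}\Gamma_0,$$
where $\Gamma_0=J^\top\Pi_{\mathcal A}U_0$ and $\Gamma_S=J^\top\Pi_SU=\Gamma_0+O_P(\epsilon_n)$ uniformly in $S$.

With probability tending to one, the singular values of $\widehat B$, $\widehat B_0$ and $\Gamma_0$ lie in $[1/C,C]$. The column spaces of $\widehat B_0$ and $\Gamma_0$ are within $O_P(n^{-1/2})$ of the column and row spaces of $b^*$, respectively. Write $\widehat B_j$ for row $j$, and use a superscript $\mathcal A$ for setting the inactive rows to zero. Then
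$$D_n\asymp n\|(I-P_{\widehat B_0})\widehat B^{\mathcal A}\|_F^2+n\sum_{j\notin\mathcal A}\|\widehat B_j\|^2. \tag{4}$$

**Step 3: the active rows.** Complete $B$ to a basis $(B,B_\perp)$ of $\mathbb R^{\mathcal A}$ with $B_\perp^\top\Sigma B=0$. Put $Z=B^\top X$ and $Z_\perp=B_\perp^\top X$. By (C1), $E(Z_\perp\mid Z,Y)=0$. Define $\widetilde Q_S$ as $Q_S$, with the active columns replaced by those of $Z$. The coefficient $\beta_S$ of $Z_\perp$ in $b_S$ satisfies
$$\sqrt n\,\beta_S=(\mathbf Z_\perp^\top\widetilde Q_S\mathbf Z_\perp/n)^{-1}\mathbf Z_\perp^\top\widetilde Q_SJ,$$
where $\mathbf Z_\perp$ is the unscaled data matrix of $Z_\perp$.

The argument for (3) shows that the matrix being inverted differs by at most $\epsilon_n$ from its value at $S=\mathcal A$. It also gives $\|(\widetilde Q_S-\widetilde Q_{\mathcal A})J\|_F\le\epsilon_n$ on a w.o.p. event determined by the samples of $(Y,Z,W)$. Given those samples, $S$ is fixed and the rows of $\mathbf Z_\perp$ are independent and centered. Their conditional second moments are at most $L^2$ w.o.p. Taking a conditional second moment yields
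$$E_\nu\|\mathbf Z_\perp^\top(\widetilde Q_S-\widetilde Q_{\mathcal A})J\|_F=O_P(\epsilon_n).$$
As $\beta_{\mathcal A}=O_P(n^{-1/2})$, we get $E_\nu\|\beta_S-\beta_{\mathcal A}\|=o_P(n^{-1/2})$.

Now write
$$\widehat B^{\mathcal A}=\widehat B_0+b_{\mathcal A}E_\nu(\Gamma_S-\Gamma_0)+E_\nu\{(b_S^{\mathcal A}-b_{\mathcal A})\Gamma_S\},$$
where $b_S^{\mathcal A}-b_{\mathcal A}=B\,O_P(\epsilon_n)+B_\perp(\beta_S-\beta_{\mathcal A})$. Multiplication by $I-P_{\widehat B_0}$ reduces both $B$ and $b_{\mathcal A}$ to $O_P(n^{-1/2})$. The first term in (4) is therefore $o_P(1)$.

**Step 4: the inactive rows.** Fix a partition and a cluster $\mathcal C$. Once we specify which blocks meeting $\mathcal C$ are retained, $S$ is determined by the ranking of the other blocks. So $S$ is one of a bounded number of candidate sets, none of which depends on the columns in $\mathcal C$.

For a candidate $S$, put $\mathcal I=S\cap\mathcal C$ and $Q=Q_{S\setminus\mathcal I}$. The matrices $Q$, $Q_{\mathcal A}$ and $J$ are jointly independent of $W_{\mathcal I}$, and $I-Q$ has rank at most $u+1$. Sub-Gaussian concentration and (3) give, w.o.p.,
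$$\sqrt n\,(b_S)_{\mathcal I}=(W_{\mathcal I}^\top QW_{\mathcal I}/n)^{-1}W_{\mathcal I}^\top QJ=\Sigma_{\mathcal{II}}^{-1}z_{\mathcal I}+O(\epsilon_n).$$
By a union bound, this holds for the actual $S$ and all clusters. By Markov's inequality, the exceptional partitions have $\nu$-mass $O_P(p^{-4})$. Hence, uniformly in $j\notin\mathcal A$,
$$\sqrt n\,\widehat B_j=\pi_j\{\widetilde z_j\Gamma_0+O_P(\epsilon_n)\}+O_P(p^{-3}),\qquad\widetilde z_j=\widetilde W_j^\top Q_{\mathcal A}J. \tag{5}$$
Here $\widetilde W_j=\sum_la_{jl}W_l$, with the sum over the cluster of $j$, and
$$a_{jl}=E_\nu\{(\Sigma_{\mathcal{II}}^{-1})_{jl}1(l\in\mathcal I)\mid j\in S\}.$$
If $\pi_j=0$, take $\widetilde W_j=W_j$. The $a_{jl}$ are bounded functions of the responses and $W$, and $a_{jj}\ge1$. Since $\max_j\|\widetilde z_j\|=O_P(\sqrt L)$, the upper bound on $D_n$ follows from (4) and (5).

**Step 5: the lower bound.** Choose a unit vector $e$ in the row space of $b^*$ such that $\xi=X^\top b^*e$ is not a function of $Y$. Uniformly in $j$, we have $\|\widetilde z_j\Gamma_0\|\ge|\widetilde z_je|/C-o_P(1)$ and $\widetilde z_je=\eta_j+o_P(1)$, where
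$$\eta_j=\tau_j-n^{-1/2}\sum_i\widetilde W_{ij}\xi_i$$
and $\tau_j$ depends only on the responses and $W$.

Condition on the responses and $W$. The summands are then independent, with total variance $n^{-1}\sum_i\widetilde W_{ij}^2{\rm var}(\xi_i\mid Y_i)$. With probability tending to one, these variances are bounded below uniformly in $j$, by concentration within each cluster and $a_{jj}\ge1$. The sums of third absolute moments are at most $n^{-1/2+o(1)}$. The Berry–Esseen theorem bounds the conditional probability of $|\eta_j|\le\varepsilon$ by $C\varepsilon+o(1)$.

The $\pi_j$ are fixed under this conditioning. By Markov's inequality, with probability at least $1-2C\varepsilon-o(1)$, the indices with $|\eta_j|>\varepsilon$ carry at least half of $V_n$. The last term of (5) is negligible because $V_n\ge(u-s)^2/p\ge1/p$. So $D_n\ge\varepsilon^2V_n/C$ with probability at least $1-2C\varepsilon-o(1)$. ∎

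### A.3 Two blocks with a common covariate

Call a set of indices *regular* if it avoids $\mathcal A$ and has at most one index in each cluster. In A.3 and A.4, probabilities are conditional on the responses, and limits hold for almost every response sequence.

**Proposition A.2.** *For each $x>0$ there is a threshold, depending on $n$ and the responses, with the following property. Let $E_\Omega$ be the event that $\widehat\omega(Y,X_\Omega)$ exceeds it. If $|\Omega\cap\Omega'|=1$ and $\Omega\cup\Omega'$ is regular, then*
$$P(E_\Omega)=p^{-x+o(1)},\qquad P(E_\Omega\cap E_{\Omega'})=p^{-\psi(x)+o(1)} .$$

Let $G$ be the doubly centered matrix of $-|Y_i-Y_k|$, scaled to have largest eigenvalue 1. It is proportional to the Gram matrix of the empirically centered functions $t\mapsto f_t(Y_i)$. By the strong law for trace-class operators, its eigenvalues $(\widehat w_l)$ converge to $(w_l)$ in $\ell_1$. Also $\max_{i,k}|G_{ik}|\le n^{-1+o(1)}$.

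Since $G\mathbf1=0$, Lemma A.1(ii) shows that on regular blocks $\widehat\omega$ is proportional to
$$\frac12\sum_{i,k}G_{ik}k_r(X_{i\Omega},X_{k\Omega}), \tag{6}$$
up to a factor that is $1+O(n^{-1/4})$ w.o.p.

**Lemma A.3.** *Let $\Phi_i$ be i.i.d. centered elements of a separable Hilbert space, with $\|\Phi_i\|$ subexponential and covariance operator $\mathcal K$ of norm $\lambda>0$. For $x>0$,*
$$P\Big\{\frac12\sum_{i,k}G_{ik}\langle\Phi_i,\Phi_k\rangle>\lambda xL\Big\}=p^{-x+o(1)} .$$
*For real $\Phi_i$, the law may depend on $n$ if the variance is fixed and the tails are uniformly subexponential.*

*Proof.* Write $G_{ik}=\langle\chi_i,\chi_k\rangle$ with $\chi_i\in\ell_2$ and $\sum_i\chi_i\otimes\chi_i={\rm diag}(\widehat w)$. The double sum is $\|\Xi\|^2$, where $\Xi=\sum_i\Phi_i\otimes\chi_i$. Since $\max_i\|\chi_i\|\le n^{-1/2+o(1)}$, a Taylor expansion gives
$$L^{-1}\log Ee^{\sqrt L\langle v,\Xi\rangle}\to\tfrac12\langle v,\{\mathcal K\otimes{\rm diag}(w)\}v\rangle \tag{7}$$
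for each fixed $v$. By the Gärtner–Ellis theorem, every finite-dimensional projection of $\Xi/\sqrt L$ obeys the corresponding Gaussian large deviation principle at speed $L$. The leading eigendirection gives the lower bound.

For the upper bound, choose a finite-dimensional projection whose remainder has second moment at most $\varepsilon^3$ for large $n$. We use the inequality of Pinelis and Sakhanenko (1986): if independent centered Hilbert-valued $\xi_i$ satisfy $\sum_iE\|\xi_i\|^k\le k!\sigma^2b^{k-2}/2$ for all $k\ge2$, then
$$P\Big(\Big\|\sum_i\xi_i\Big\|>t\Big)\le2\exp\{-t^2/(2\sigma^2+2bt)\}.$$
Here $\sigma^2=\varepsilon^3$ and $b=n^{-1/2+o(1)}$. So the remainder exceeds $\varepsilon\sqrt L$ with probability at most $p^{-1/(2\varepsilon)+o(1)}$. Let $\varepsilon\downarrow0$. ∎

*Proof of Proposition A.2 for fixed $r$.* Write $k_r(x,x')=\langle\phi(x),\phi(x')\rangle$. Then $E\phi=0$ and $\|\phi(x)\|^2\le2E\|x-X_\Omega\|$. List the shared coordinate first in both blocks. Let $\mathcal K$ be the covariance of $\phi$, and let $\mathcal K_1$ be the covariance of its conditional mean given that coordinate. Then $0\preceq\mathcal K_1\preceq\mathcal K$.

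The pair $(\phi(X_\Omega),\phi(X_{\Omega'}))$ has covariance with diagonal blocks $\mathcal K$ and off-diagonal blocks $\mathcal K_1$. Therefore
$$\lambda_r=\|\mathcal K\|,\qquad\lambda_r^+=\|\mathcal K+\mathcal K_1\|\in[\lambda_r,2\lambda_r]. \tag{8}$$
Take the threshold $\lambda_rxL$ on the scale (6). Lemma A.3 gives the one-block probability. Applied to the pair, it gives the two-block upper bound.

For the lower bound, let $v$ be a leading unit eigenvector of $\mathcal K+\mathcal K_1$. Project the vectors $\Xi$ of the two blocks onto $v\otimes e_1$, where $e_1$ is the first coordinate vector of $\ell_2$. By (7), the rate function of this pair at $(y,y)$ is $y^2/\lambda_r^+$. Letting $y^2\downarrow2\lambda_rx$ proves the claim. ∎

*Proof of Proposition A.2 for $r\to\infty$.*

**Step 1: expansion of the kernel.** Distance covariance is known to be approximately linear in high dimension (Zhu, Zhang, Yao and Shao, 2020). For tail probabilities we need the next term and an operator bound on the remainder.

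Put $a=a(x)=(\|x\|^2-r)/\sqrt{2r}$ and $a'=a(x')$. Then $\|x-x'\|^2=2r(1+\Delta)$, where $\Delta=(a+a')/\sqrt{2r}-x^\top x'/r$. The expansion $\sqrt{1+\Delta}=1+\Delta/2-\Delta^2/8+O(|\Delta|^3)$ holds uniformly for $\Delta\ge-1$. It gives
$$\sqrt{2r}\,k_r(x,x')=x^\top x'+\tfrac14aa'+h(x,x'),$$
where $h$ is the double centering of
$$-\frac{(a+a')x^\top x'}{\sqrt{8r}}+\frac{(x^\top x')^2}{4r}+O(r|\Delta|^3).$$
The functions $ax_j$ are orthogonal with bounded norms. The centered kernel $(x^\top x')^2$ has operator norm 2 and $L^2$ norm $O(r)$. Finally, $\|\Delta\|_{L^6}=O(r^{-1/2})$. Hence
$$\|h\|_{L^2}=O(1),\qquad\|h\|_{\rm op}=O(r^{-1/2}).$$

**Step 2: the remainder.** Set $h$ to zero unless both arguments lie in $[-L,L]^r$, and center it again. Neither norm increases, and the new kernel is bounded by $n^{o(1)}$. W.o.p., $\sum_{i,k}G_{ik}h(X_{i\Omega},X_{k\Omega})$ changes by $o(1)$. By Hoeffding's inequality, its diagonal part is within $o(1)$ of its mean w.o.p.

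For the off-diagonal part we use the following consequence of Houdré and Reynaud-Bouret (2003, Theorem 3.4); see also Giné, Latała and Zinn (2000). Let $\xi_i$ be independent, and let the kernels $h_{ik}$ be centered in each argument and bounded by $A_3$. For a universal $C$ and all $y>0$,
$$P\Big\{\Big|\sum_{i<k}h_{ik}(\xi_i,\xi_k)\Big|>C\big(A_1\sqrt y+A_2y+\sqrt nA_3y^{3/2}+A_3y^2\big)\Big\}\le Ce^{-y}.$$
Here $A_1^2=\sum_{i<k}Eh_{ik}^2$, and $A_2$ is the supremum of $\sum_{i<k}E\{h_{ik}f_i(\xi_i)g_k(\xi_k)\}$ subject to $\sum Ef_i^2\le1$ and $\sum Eg_k^2\le1$.

For $h_{ik}=G_{ik}h$ we have $A_1=O(1)$, $A_2\le\|G\|_F\|h\|_{\rm op}=o(1)$ and $A_3=n^{-1+o(1)}$. Take $y=KL$, with $K$ arbitrary but fixed. It follows that an increasing affine function $T_\Omega$ of $\widehat\omega$, the same for all regular blocks, satisfies for every $\varepsilon>0$
$$\Big|T_\Omega-\sum_{j\in\Omega}q_j-R_\Omega\Big|\le\varepsilon L\quad\text{w.o.p.}, \tag{9}$$
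where
$$q_j=\tfrac12W_j^\top GW_j,\qquad R_\Omega=\tfrac18\sum_{i,k}G_{ik}a(X_{i\Omega})a(X_{k\Omega})\ge0 .$$
The factor $1+O(n^{-1/4})$ is absorbed in (9) because all the terms are at most $n^{o(1)}$ w.o.p. The $q_j$ in a regular set are independent. Their cumulant function is $\Lambda_n(\theta)=-\frac12\sum_l\log(1-\theta\widehat w_l)$, which converges to $\Lambda$ locally uniformly on $(-\infty,1)$, together with its derivatives.

**Step 3: the term $R_\Omega$.** Tilt the law by $\exp(\sum_j\theta_jq_j)$, with $j\in\Omega\cup\Omega'$ and $0\le\theta_j\le\bar\theta<1$. Under the tilt, $W_j=W_j^0+\zeta_j$ with independent Gaussian summands, where $W_j^0\sim N(0,I)$ and ${\rm cov}(\zeta_j)\preceq CG$. Thus $\|\zeta_j\|_\infty\le n^{-1/2+o(1)}$ w.o.p.

Replacing each $W_j$ by $W_j^0$ changes $\sqrt{R_\Omega}$ by at most
$$\sum_{j\in\Omega}\|G^{1/2}(2W_j^0\circ\zeta_j+\zeta_j\circ\zeta_j)\|,$$
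where $\circ$ is the entrywise product. This is at most $n^{-1/2+o(1)}$ w.o.p. Indeed, $\|\zeta_j\circ\zeta_j\|\le\sqrt n\|\zeta_j\|_\infty^2$, and $G^{1/2}(W_j^0\circ\zeta_j)$ is conditionally Gaussian with total variance at most ${\rm tr}(G)\|\zeta_j\|_\infty^2$.

Lemma A.3, applied to $a$, now gives $P_{\rm tilt}(R_\Omega>yL)\le p^{-4y+o(1)}$ for each $y>0$. Splitting $[0,KL]$ into intervals of length $\varepsilon L$ and letting $\varepsilon\downarrow0$ gives
$$E_{\rm tilt}\{e^{2R_\Omega}1(R_\Omega\le KL)\}\le p^{o(1)} .$$
Under the original law, $P(R_\Omega>KL)\le p^{-4K+o(1)}$. With (9), Chernoff's method therefore yields, for every fixed $K$,
$$P(T_\Omega>t)\le p^{o(1)}e^{-\theta t+r\Lambda_n(\theta)}+p^{-K},\qquad0\le\theta\le\bar\theta, \tag{10}$$
$$P(T_\Omega>t,\,T_{\Omega'}>t)\le p^{o(1)}e^{-2\theta t+2r\Lambda_n(\theta)}+p^{-K},\qquad0\le2\theta\le\bar\theta. \tag{11}$$
The range of $\theta$ is halved in (11) because the shared covariate is tilted twice. This is the source of the transition.

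**Step 4: the three regimes.** For lower bounds we use (9) and discard $R_\Omega$. Conditioning on the shared column and applying Jensen's inequality also gives $P(E_\Omega\cap E_{\Omega'})\ge P(E_\Omega)^2$.

Let $0<c<\infty$, and take $t=r\Lambda'(\theta_x)$. The one-block probability follows from (10) and the Gärtner–Ellis theorem for $r^{-1}\sum q_j$. The two-block upper bound follows from (11). If $\theta_x\le1/2$, then $\psi(x)=2x$, and Jensen's bound matches it.

If $\theta_x>1/2$, require the shared $q_j$ to exceed $r\{\Lambda'(\theta_x)-\Lambda'(1/2)\}+\varepsilon L$, and require each of the two remaining sums to exceed $r\Lambda'(1/2)$. These three events are independent, and $2q_j$ dominates a $\chi_1^2$ variable. As $\varepsilon\downarrow0$, their total exponent is at most
$$c\{\Lambda'(\theta_x)-\Lambda'(\tfrac12)\}+2c\{\tfrac12\Lambda'(\tfrac12)-\Lambda(\tfrac12)\}=\psi(x).$$

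Let $c=0$, and take $t=xL$. Letting $\theta\uparrow1$ in (10) bounds both probabilities from above. The event that the shared $q_j$ exceeds $(x+\varepsilon)L$ bounds both from below.

Let $c=\infty$. Take $\theta=\{2xL/(r\Lambda_n''(0))\}^{1/2}\to0$ and $t=r\Lambda_n'(0)+r\Lambda_n''(0)\theta$. Then $\theta t-r\Lambda_n(\theta)\sim xL$, so (10) and (11) give the upper bounds. The Gärtner–Ellis theorem for $\{\sum q_j-r\Lambda_n'(0)\}/\sqrt{rL}$ at speed $L$, followed by Jensen's bound, gives the lower bounds. ∎

### A.4 Proof of Theorem 2.2

Fix $x\in(0,1)$, and call a regular block *high* if $E_\Omega$ occurs. For $j\notin\mathcal A$, let $\widehat g_j$ be the $\nu$-probability that the block of $j$ is high. Let $g_j=P(E_\Omega\mid W_j)$ for a regular $\Omega\ni j$.

The block of $j$ is regular with probability $\rho_j=1-O(r^2/p)$, so $E(\widehat g_j\mid W_j)=\rho_jg_j$. Two independent draws of this block meet a common cluster other than that of $j$ with probability $O(r^2/p)$. Otherwise, if both are regular, their scores are independent given $W_j$. Proposition A.2 therefore gives
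$$E\sum_j(\widehat g_j-\rho_jg_j)^2\le p^{-x+o(1)},\qquad E\sum_jg_j^2=p^{1-\psi(x)+o(1)}. \tag{12}$$

We need two facts about a uniform partition. First, let $H$ count its blocks containing two indices from one cluster. There are $O(p)$ such pairs of indices, so $E\binom Hk\le(Cr)^k$ for fixed $k$. Hence, for each $\varepsilon>0$, w.o.p. at most $p^\varepsilon$ blocks are irregular.

Second, a block shares clusters with $O(r)$ other blocks. The regular blocks can thus be split into $O(r)$ classes, with mutually independent scores within each class. Chernoff's bound in each class shows that, for every $\varepsilon>0$, the number of high blocks lies between $p^{1-x-\varepsilon}$ and $p^{1-x+\varepsilon}$ w.o.p. By Markov's inequality, the partitions violating either fact have $\nu$-mass $O_P(p^{-3})$.

Take $x<1-\alpha$. Outside the exceptional partitions there are more than $m$ high blocks, so every retained regular block is high. Thus
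$$\pi_j\le\widehat g_j+O(r^2/p)+O_P(p^{-3}).$$
Since $\psi(x)\le2x<1+x$, (12) gives $V_n=O_P(p^{1-\psi(x)+o(1)})$. Letting $x\uparrow1-\alpha$, we obtain $V_n\le p^{\gamma+o_P(1)}$, where $\gamma=1-\psi(1-\alpha)$. If $\alpha<\alpha^*$, then $\gamma<0$, and Theorem 2.1 proves (a).

Now let $\alpha>\alpha^*$, and take $x>1-\alpha$ with $\psi(x)<1$. Outside the exceptional partitions, the high and irregular blocks together number fewer than $m$. So every high block is retained, and $\pi_j\ge\widehat g_j-O_P(p^{-3})$.

The $g_j^2$ lie in $[0,1]$ and are independent across clusters. Their sum therefore has variance at most a constant times its mean, and the mean diverges. By Chebyshev's inequality and (12), $V_n\ge p^{1-\psi(x)-o_P(1)}$. Letting $x\downarrow1-\alpha$ gives $V_n=p^{\gamma+o_P(1)}$. Theorem 2.1 and $\|P_{\widehat B_0}-P_B\|_F=O_P(n^{-1/2})$ prove (b). ∎

### A.5 Proofs of Theorem 2.3 and Corollary 2.4

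**Part (a).** The formula follows from the definition of $\psi$. For $r=1$ we have $\mathcal K_1=\mathcal K$, so $\alpha^*=0$.

Let $r\ge2$, and suppose that $\lambda_r^+=2\lambda_r$. By (8), some unit vector $v$ has $\langle v,\mathcal Kv\rangle=\langle v,\mathcal K_1v\rangle=\lambda_r$. Then $f=\langle v,\phi\rangle$ is an eigenfunction of $k_r$ with eigenvalue and variance $\lambda_r$. It depends almost surely on the first coordinate only.

Multiply the eigenvalue equation by $f(x_1)$ and integrate over $x_1$. With $\xi,\xi'$ independent of law $F$ and $\eta\sim F^{r-1}$, this gives
$$E\varrho(\|y-\eta\|)=\lambda_r^2>0,\qquad\varrho(t)=-E\big\{f(\xi)f(\xi')\sqrt{(\xi-\xi')^2+t^2}\big\}. \tag{13}$$
The function $\varrho$ is Lipschitz, so (13) holds at every $y$ in the support of $F^{r-1}$. Also
$$\varrho(t)=\frac1{2\sqrt\pi}\int_0^\infty e^{-at^2}E\{f(\xi)f(\xi')e^{-a(\xi-\xi')^2}\}\,a^{-3/2}da .$$
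The expectation is positive because the Gaussian kernel is strictly positive definite. Hence $\varrho'<0$ on $(0,\infty)$, and $\varrho(t)\to0$ as $t\to\infty$.

If $F$ has unbounded support, letting $\|y\|\to\infty$ contradicts (13). Otherwise, take $y_1$ to be the largest support point, which is not isolated because $F$ is atomless. By dominated convergence, the derivative of $E\varrho(\|y-\eta\|)$ in $y_1$ equals
$$E\{\varrho'(\|y-\eta\|)(y_1-\eta_1)/\|y-\eta\|\}<0 .$$
This again contradicts (13). So $\lambda_r^+<2\lambda_r$.

**Part (b).** The cases $c=0$ and $c=\infty$ are immediate. For $0<c<\infty$, take $\theta=\theta_x/2$ in the definition of $\psi$. Strict convexity of $\Lambda$ gives $\psi(x)>x$, so $\alpha^*>0$.

Next, $\psi(x)=2x$ exactly when $\theta_x\le1/2$. Thus $\alpha^*=1/2$ exactly when $c\{\Lambda'(1/2)-2\Lambda(1/2)\}\ge1$, which is $c\ge c_Y$. Every term of the series defining $c_Y$ is nonnegative, and the first equals $1-\log2$.

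**Part (c).** For binary $Y$, $\Lambda(\theta)=-\frac12\log(1-\theta)$. For $c\le c_Y$, the equation $\psi(x)=1$ reads $\Lambda'(\theta_x)=y$, where $y=1/c+\log2$. Then
$$1-\alpha^*=x=c\{y-\tfrac12-\tfrac12\log(2y)\},$$
which is the stated formula. ∎

**Corollary 2.4.** Let $V_n^{(N)}$ be the overlap for $N$ sampled partitions, and let $V_n$ be the overlap for uniform $\nu$. The empirical inclusion probabilities of the inactive covariates are multiples of $1/N$ and sum to $u-s$. Hence
$$V_n^{(N)}\ge\frac{u-s}N,\qquad E\{V_n^{(N)}\mid\text{data}\}\le V_n+\frac{u-s}N .$$
By A.4, $V_n\log p\to0$ in probability when $\alpha<\alpha^*$. Since $u-s\asymp u$, both claims follow from Theorem 2.1. ∎
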